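# The Number of Robust Likelihood Traps on a Boltzmann Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants in the exponent, how many local maxima of the exact likelihood a binary restricted Boltzmann machine on a tree can have for an open set of data. For every tree the answer is $2^{\Theta(\sum d_h^2)}$, where the sum runs over the hidden degrees $d_h\ge4$. A single hidden unit with $d\ge10$ visible neighbors already gives $2^{\lfloor d^2/8\rfloor}$ nondegenerate local maxima. They have finite parameters, positive weights and distinct likelihood values, and they are strict local maxima among the represented distributions. A variant attains the optimal order of the likelihood deficit as well. This strengthens a theorem of Ferudun, which gives $2^k$ nonstrict local maxima with vanishing weights on a tree with $2k+1$ visible vertices. We also show that $2^k$ is the exact maximum on that tree and that its traps are absent for generic data. The leading constant in the exponent remains open.

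## 1 The model and the count on every tree

Let $T$ be a finite tree with at least one edge, whose two color classes are called visible and hidden. A hidden vertex $h$ has neighborhood $\partial h$ and degree $d_h$. The restricted Boltzmann machine on $T$ gives spins in $\{-1,1\}$ the joint law

$$P_\theta(x,s)\propto\exp\Big\{a\cdot x+\sum_h s_h\,(c_h+w_h\cdot x_{\partial h})\Big\}.$$

All biases and weights are free real parameters. With $p_\theta$ the visible marginal and $q$ the data law, put

$$\ell_q(\theta)=\mathbb E_q\log p_\theta(X).$$

A *local-maximum law* is the law $p_\theta$ at a finite local maximum $\theta$ of $\ell_q$. Its *deficit* is $\sup\ell_q-\ell_q(\theta)$. A maximum is *nondegenerate* if its Hessian in all parameters is negative definite. Let $M(T)$ be the largest $M$ such that every $q$ in some nonempty open subset of the simplex has at least $M$ local-maximum laws.

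Ferudun [1, Theorem 1] considers the tree $T_k$ formed by $k$ hidden vertices of degree three with one common neighbor, and finds $2^k$ local-maximum laws for one particular $q$. To treat all trees, set

$$b(d)=\begin{cases}1,&4\le d\le6,\\ \max\{n(d-2n):n\in\mathbb Z,\ n\ge3\},&d\ge7,\end{cases}\qquad B(d,N)=(2d+1)^{2d+1}(N+1)^{d+1},$$

and $S(T)=\sum_{d_h\ge4}d_h^2$. Then $b(d)=\lfloor d^2/8\rfloor$ for $d\ge10$. For all $d\ge4$ we have $b(d)\ge d^2/36$ and $\log_2B(d,2^d)\le4d^2$.

**Theorem 1.** *For every such tree,*

$$2^{S(T)/36}\le M(T)\le2^{4S(T)}.$$

*More precisely, the following hold.*

*(a) For a nonempty open set of full-support laws $q$, there are at least $\prod_{d_h\ge4}2^{b(d_h)}$ local maxima with pairwise distinct likelihood values and all weights positive. Each of their laws is a strict local maximum among all represented laws, in the topology of the simplex. If every $d_h\ge3$, these maxima are nondegenerate.*

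*(b) For almost every $q$ there are at most $\prod_{d_h\ge4}B(d_h,2^{d_h})$ local-maximum laws.*

*(c) Let $k_3$ be the number of hidden vertices of degree three. For every $q$, the local maxima take at most $2^{k_3}\prod_{d_h\ge4}B(d_h,2^{d_h})$ values. If every $d_h\le3$, there are at most $2^{k_3}$ local-maximum laws.*

*(d) There is an absolute constant $\kappa>0$ such that, for a nonempty open set of $q$, at least $2^{S(T)/576-1}$ local-maximum laws have deficit at least $\kappa\sum_{d_h\ge4}d_h$. For almost every $q$, no deficit exceeds $\sum_{d_h\ge4}(d_h+1)\log2$.*

On the $2k+1$ visible vertices of $T_k$, with $k\ge5$, part (a) raises $2^k$ to $2^{k(k+1)/2}$ using one hidden vertex. At most one of these maxima is global. A quadratic exponent is best possible, since $\sum_h(d_h-1)$ is one less than the number of visible vertices. The change of tree is necessary: by (c) no data give more than $2^k$ laws on $T_k$, and by (d) almost all data give only global maxima there.

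## 2 The one-star construction

In Sections 2–4 there is one hidden spin $H$ with $d$ visible neighbors, and $\theta=(a,c,w)\in\mathbb R^{2d+1}$. The laws $P_\theta$ are exactly the positive laws under which the $X_i$ are independent given $H$. Call a visible law *balanced* if every $X_i$ has mean zero.

**Theorem 2.** *(i) For every $d\ge4$, some balanced law has two nondegenerate maxima with positive weights and distinct visible laws.*

*(ii) If $d=m+2n$ with $m\ge1$ and $n\ge3$, some balanced law supported on $n2^m+d+m+2$ states has $2^{mn}$ such maxima.*

*(iii) A law supported on at most $N$ states has at most $B(d,N)$ nondegenerate critical points and at most $B(d,N)$ critical values.*

We prove (i) and (ii) here, and (iii) in Section 4.

### 2.1 Moment coordinates

We use the standard moment description of a latent class model; see [2]. Let $\hat H$ be $H$ standardized to mean zero and variance one, and write

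$$\mathbb E[X_i\mid H]=\mu_i+\lambda_i\hat H,\qquad \gamma=\mathbb E\hat H^3=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}},\qquad\pi=P_\theta(H=1).$$

Then $(\mu,\lambda,\gamma)$ are smooth coordinates on parameter space, and $\lambda_i$ has the sign of $w_i$. For distinct indices,

$$\operatorname{Cov}(X_i,X_j)=\lambda_i\lambda_j,\qquad \mathbb E(X_i-\mu_i)(X_j-\mu_j)(X_l-\mu_l)=\gamma\lambda_i\lambda_j\lambda_l.\tag{1}$$

The *label swap* $(c,w)\mapsto(-c,-w)$ preserves $p_\theta$. Call $\theta$ *regular* if at least three weights are nonzero.

**Lemma 3.** *At a regular $\theta$, the map $\theta\mapsto p_\theta$ is an immersion. Every represented law near $p_\theta$ determines its parameter up to the label swap, and does so continuously. If $d\le3$ and all weights are nonzero, the map is a submersion into the open simplex.*

*Proof.* Suppose $\lambda_1\lambda_2\lambda_3\ne0$. Then $\lambda_1^2=\operatorname{Cov}(X_1,X_2)\operatorname{Cov}(X_1,X_3)/\operatorname{Cov}(X_2,X_3)$. Once the sign of $\lambda_1$ is chosen, (1) recovers all other $\lambda_i$ and $\gamma$. This gives a smooth left inverse near $p_\theta$ and proves the first two claims. For $d=3$ both spaces have dimension seven. For $d=2$ the simplex has coordinates $(\mu_1,\mu_2,\lambda_1\lambda_2)$, and for $d=1$ it has coordinate $\mu_1$. $\square$

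### 2.2 Why a stable labeling gives a nondegenerate maximum

Let $d\ge4$ and let $D\subseteq\{-1,1\}^d$ contain the constant states $\pm\mathbf 1$. Fix integers $e(x)$ with $e(\pm\mathbf1)=0$ and $e(x)\ge1$ elsewhere on $D$. Let $q_\tau$ be laws supported on $D$ with

$$q_\tau(x)\asymp\tau^{e(x)}\qquad(\tau\downarrow0).$$

Implied constants may depend on this family but not on $\tau$.

A *labeling* is a map $\sigma:D\to\{-1,1\}$ with $\sigma(s\mathbf1)=s$ for which all the minima

$$\nu_i^s=\min\{e(x):x\in D,\ \sigma(x)=s,\ x_i=-s\}$$

are over nonempty sets. Thus $\nu_i^s\ge1$. Define the costs and the margin of a state by

$$C_s(x)=\sum_{i:\,x_i=-s}\nu_i^s,\qquad g(x)=C_{-\sigma(x)}(x)-C_{\sigma(x)}(x).$$

The labeling is *stable* if

$$g(x)\ge1\quad\text{and}\quad e(x)+g(x)\ge\nu_i^{-x_i}+1\qquad(x\in D,\ 1\le i\le d).\tag{2}$$

The first inequality makes each state prefer its own label. The second makes the mass it gives to the other label negligible, even relative to the rare events in that class.

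**Lemma 4.** *For small $\tau$, each stable labeling gives a nondegenerate maximum of $\ell_{q_\tau}$ with positive weights, at which $P_\theta(H\ne\sigma(x)\mid x)=O(\tau^{g(x)})$ for $x\in D$. Distinct stable labelings give distinct visible laws.*

*Proof.* For $r$ in the box $R=\prod_{x\in D}[0,\tau^{g(x)-1/2}]$, define a joint law by

$$Q_r(x,\sigma(x))=q_\tau(x)(1-r_x),\qquad Q_r(x,-\sigma(x))=q_\tau(x)r_x.$$

The state $s\mathbf1$ gives $Q_r(H=s,X_i=s)\asymp1$. In $Q_r(H=s,X_i=-s)$, the states labeled $s$ contribute $\asymp\tau^{\nu_i^s}$. By (2), the other states contribute $O(\tau^{\nu_i^s+1/2})$. Hence, uniformly on $R$,

$$\pi_s:=Q_r(H=s)\asymp1,\qquad\varepsilon_i^s:=Q_r(X_i=-s\mid H=s)\asymp\tau^{\nu_i^s}.\tag{3}$$

Let $\theta(r)$ be the finite parameter with these class probabilities and conditional probabilities. Then $P_{\theta(r)}(x,s)\asymp\tau^{C_s(x)}$, so

$$\Phi(r)_x:=P_{\theta(r)}(H=-\sigma(x)\mid x)=O(\tau^{g(x)}).$$

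For small $\tau$ the continuous map $\Phi$ sends $R$ into itself. Take a fixed point $r$ by Brouwer's theorem, and put $\theta=\theta(r)$. The gradient of $\ell_{q_\tau}$ at $\theta$ is the difference between the means of $(X,H,HX)$ under $Q_r$ and under $P_\theta$. It vanishes by the definition of $\theta(r)$. The weights are positive for small $\tau$, because

$$e^{4w_i}=\frac{(1-\varepsilon_i^+)(1-\varepsilon_i^-)}{\varepsilon_i^+\varepsilon_i^-}.$$

For a direction $v\ne0$, put $f=v\cdot(X,H,HX)$. Differentiating twice gives

$$\nabla^2\ell_{q_\tau}(\theta)[v,v]=\mathbb E_{q_\tau}\operatorname{Var}_\theta(f\mid X)-\operatorname{Var}_\theta f.\tag{4}$$

Since $f$ is nonconstant, we may scale $v$ so that $\operatorname{Var}_\theta f=1$. Write

$$f(x,s)=\phi_s+\sum_i\alpha_i^s\big(1_{\{x_i=-s\}}-\varepsilon_i^s\big).$$

Conditional independence gives

$$1=\pi_+\pi_-(\phi_+-\phi_-)^2+\sum_{i,s}\pi_s\varepsilon_i^s(1-\varepsilon_i^s)(\alpha_i^s)^2.$$

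By (3), $\phi_+-\phi_-=O(1)$ and $\alpha_i^s=O(\tau^{-\nu_i^s/2})$, uniformly in $v$. In particular $\alpha_i^s\varepsilon_i^s=O(1)$, and

$$\big(f(x,1)-f(x,-1)\big)^2=O\Big(\sum_i\tau^{-\nu_i^{-x_i}}\Big).$$

The conditional variance at $x$ is this square times $r_x(1-r_x)=O(\tau^{g(x)})$. By (2), the first term of (4) is therefore

$$O\Big(\sum_{x\in D}\sum_i\tau^{e(x)+g(x)-\nu_i^{-x_i}}\Big)=O(\tau).$$

So the Hessian is negative definite for small $\tau$.

Finally, by Lemma 3 a visible law has at most one parameter with positive weights. That parameter determines $\sigma(x)$ as the more probable label of $x$. $\square$

Two kinds of states are easy to check. The state $s\mathbf1$ has margin $\sum_l\nu_l^{-s}$, so it always satisfies (2). Let $u_i^s$ be $s\mathbf1$ with coordinate $i$ flipped. If $u_i^s\in D$ has label $s$, it satisfies (2) as soon as

$$\sum_{l\ne i}\nu_l^{-s}>\nu_i^s.\tag{5}$$

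Indeed, (5) says $g\ge1$. Since $e\ge\nu_i^s$, we get both $e+g>\nu_i^s$ and $e+g\ge\sum_{l\ne i}\nu_l^{-s}$, and this sum exceeds each of its terms. Below, $u_i^s$ always has label $s$.

### 2.3 Two maxima on four or more leaves

Split the coordinates into sets $A,A'$ whose sizes are at least two and differ by at most one. Let $z$ equal $1$ on $A$ and $-1$ on $A'$. Give mass $1$ to each of $\pm\mathbf1$, mass $\tau$ to each of $\pm z$, and mass $\tau^3$ to every $u_i^s$, and normalize. This law is invariant under $x\mapsto-x$, so it is balanced.

Take $\sigma(\pm z)=\pm1$. Then $\nu_i^\pm=3$ on $A$ and $\nu_i^\pm=1$ on $A'$. The left side of (5) is at least $5$, so (5) holds. The states $\pm z$ have $g=3|A|-|A'|\ge3$ and $e+g\ge4$, so they satisfy (2). The labeling $\sigma(\pm z)=\mp1$ is stable by the same computation with $A$ and $A'$ exchanged. Lemma 4 now gives Theorem 2(i).

### 2.4 Pairs that share a binary counter

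Let $d=m+2n$. Call the first $m$ coordinates the *counter*, and divide the rest into pairs $I_1,\dots,I_n$. Put

$$t(y)=\sum_{i=1}^m2^iy_i\quad(y\in\{-1,1\}^m),\qquad J=2^{m+2},\qquad K=(n-1)J-1.$$

The $2^m$ numbers $t(y)$ differ from one another by nonzero multiples of $4$. Since $|t(y)|\le J/2-2$ and $n\ge3$, we have $K+t(y)>J$.

Let $z(j,y)$ equal $y$ on the counter, $-1$ on $I_j$, and $1$ on all other pairs. Assign

$$q_\tau(z(j,y))=\tau^{K+t(y)}.$$

Let $R_i=O(\tau^{J+1})$ be the total mass of those states $z(j,y)$ whose $i$th coordinate is $1$. Put $\rho_i=\tau^{2^{i+1}}$ for $i\le m$ and $\rho_i=0$ for $i>m$. Assign

$$q_\tau(u_i^+)=\rho_i,\qquad q_\tau(u_i^-)=\rho_i+\tau^J-R_i,\qquad q_\tau(\mathbf1)=\tfrac12-\tau^J-\sum_l\rho_l,$$

and give the remaining mass, which tends to $1/2$, to $-\mathbf1$. For small $\tau$ this is a law with $n2^m+d+m+2$ support points. It is balanced, because

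$$q_\tau(X_i=1)=q_\tau(\mathbf1)+\sum_{l\ne i}\rho_l+q_\tau(u_i^-)+R_i=\tfrac12.$$

The flipped states have exponents $e(u_i^\pm)=2^{i+1}<J$ for $i\le m$, and $e(u_i^-)=J$ for $i>m$.

Choose thresholds $t_1,\dots,t_n$ independently from the $2^m$ values of $t$, and set

$$\sigma(z(j,y))=1\iff t(y)\ge t_j.$$

These are $2^{mn}$ distinct labelings, with

$$\nu_i^+=\nu_i^-=2^{i+1}\quad(i\le m),\qquad \nu_i^+=K+t_j,\quad\nu_i^-=J\quad(i\in I_j).$$

For each flipped state in the support, the right side of (5) is at most $J$ and the left side is at least $5J$. It remains to check $x=z(j,y)$. Its costs satisfy

$$C_-(x)-C_+(x)=2t(y)+2(n-1)J-2(K+t_j)=2\big(t(y)-t_j\big)+2.\tag{6}$$

No other threshold appears in (6), which is why the pairs can be set independently.

For $i\notin I_j$ we have $\nu_i^{-x_i}\le J<e(x)$. Thus (2) reduces to $g(x)\ge1$ and $e(x)+g(x)\ge K+t_j+1$. If $t(y)\ge t_j$, then $g(x)\ge2$ and $e(x)\ge K+t_j$, so both hold. Otherwise $t_j-t(y)\ge4$, and (6) gives

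$$g(x)=2\big(t_j-t(y)\big)-2\ge6,\qquad e(x)+g(x)=K+t_j+\big(t_j-t(y)\big)-2\ge K+t_j+2.$$

All $2^{mn}$ labelings are stable, and Lemma 4 proves Theorem 2(ii).

## 3 Exact samples and large deficits

### 3.1 Perturbing the data

By the implicit function theorem, a nondegenerate maximum persists and moves smoothly under small changes of $q$. Positive weights and distinctness of laws persist with it.

We can also separate the likelihood values, on any tree. Let $\theta(q),\theta'(q)$ be smooth branches of critical points with distinct laws $p,p'$. By criticality, the derivative of $\ell_q(\theta(q))-\ell_q(\theta'(q))$ as $q$ moves in the direction $p-p'$ is

$$\sum_x\big(p(x)-p'(x)\big)\log\frac{p(x)}{p'(x)}>0.\tag{7}$$

Both $p$ and $p'$ have the one-site marginals of $q$, by criticality in $a$, so this direction preserves balance. Equality of values therefore defines a closed nowhere dense set, both among positive laws and among positive balanced laws.

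Mix a law from Theorem 2 with a small multiple of the uniform law, separate the values, and approximate by a rational balanced law. For each $d\ge4$ this gives a positive, rational, balanced law $q^{(d)}$ with $2^{b(d)}$ nondegenerate maxima of distinct values and positive weights. For $d\le3$, let $q^{(d)}$ be the represented law with zero biases and $\tanh w_i=1/2$. It too is positive, rational and balanced.

### 3.2 Traps of linear depth

**Lemma 5.** *For $d\ge12$, some positive balanced law has $2^{b(\lfloor d/3\rfloor)}$ nondegenerate maxima with distinct laws, each of deficit greater than $d/5$. For every $d$ and $q$, every local maximum has deficit at most $(d+1)\log2$.*

*Proof.* Put $d_1=\lfloor d/3\rfloor$ and $d_2=d-d_1$. On the first $d_1$ coordinates take the law $q_\tau$ of Section 2 with $2^{b(d_1)}$ maxima. Independently, let the remaining block $X'$ be uniform on its two constant states. Extend each maximum by zero biases $a'$ and zero weights $w'$.

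The likelihood is even in $(a',w')$, since the data are invariant under $X'\mapsto-X'$. So the extended point is critical and its Hessian is block diagonal. For $f=\sum_l(a'_l+w'_lH)X'_l$,

$$\operatorname{Var}_\theta f\ge2\min_s\pi_s\,\big(\|a'\|^2+\|w'\|^2\big),\qquad \mathbb E_q\operatorname{Var}_\theta(f\mid X)=O(\tau)\|w'\|^2,$$

the second estimate coming from Lemma 4. By (3) and (4), the point is a nondegenerate maximum for small $\tau$.

Its value is at most $\mathbb E_{q_\tau}\log q_\tau-d_2\log2=-(d_2+1)\log2+o(1)$. Now take all biases zero, zero weights on the first block, and large positive weights on the second. The likelihood of this competitor tends to $-(d_1+1)\log2$. Since $(d_2-d_1)\log2>d/5$, a fixed finite competitor wins by more than $d/5$. This persists under small changes of the data, including mixing with the uniform law.

For the upper bound, put $Q(x,s)=q(x)P_\theta(s\mid x)$. At a critical point, $Q$ and $P_\theta$ give $(X,H,HX)$ the same mean. Hence

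$$\ell_q(\theta)\ge\mathbb E_Q\log P_\theta=\mathbb E_{P_\theta}\log P_\theta\ge-(d+1)\log2,$$

whereas $\sup\ell_q\le0$. $\square$

## 4 Upper bounds for one star

### 4.1 Counting critical points and values

We prove Theorem 2(iii). Put $\xi=(x+\mathbf1)/2$ and use the positive coordinates

$$A_i=e^{2(a_i-w_i)},\qquad W_i=e^{4w_i},\qquad W_0=e^{2c-2\sum_iw_i}.$$

With $F_x=1+W_0\prod_iW_i^{\xi_i}$ and $Z=\prod_i(1+A_i)+W_0\prod_i(1+A_iW_i)$,

$$\ell_q=\sum_i(\mathbb E_q\xi_i)\log|A_i|+\sum_{q(x)>0}q(x)\log|F_x|-\log|Z|.\tag{8}$$

Clear denominators in the critical equations. The $d$ equations $A_i\,\partial\ell_q/\partial A_i=0$ have degree at most $2d+1$. The $d+1$ equations $W_j\,\partial\ell_q/\partial W_j=0$ have degree at most $2d+1+N(d+1)\le(2d+1)(N+1)$.

The Bézout inequality [3, Theorem 1] implies that the common complex zero set of polynomials of degrees at most $D_1,\dots,D_r$, with each $D_j\ge1$, has at most $\prod_jD_j$ irreducible components. Our zero set thus has at most $B(d,N)$ components. A nondegenerate critical point is an isolated complex solution, and hence is a component.

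Formula (8) defines a smooth real function on the complex open set $U$ where no $A_i$, $W_j$, $F_x$ or $Z$ vanishes. Its differential is zero at every solution in $U$. The part of an irreducible component lying in $U$ has a connected dense smooth locus, so (8) is constant there. This bounds the number of critical values and completes the proof of Theorem 2.

The two bounds also match in order for each support size. Suppose $d\ge16$ and $d^2\le N\le2^d$, and let $m$ be the largest integer with $m\le\frac12\log_2N$ and $m\equiv d\pmod2$. Theorem 2(ii) then uses at most $d2^m\le N$ states and gives at least $(\sqrt N/4)^{d/4}$ maxima. So in this range the largest number of nondegenerate maxima for data on at most $N$ states is $N^{\Theta(d)}$.

### 4.2 Singular maxima need special data

**Lemma 6.** *Let $\theta$ be a local maximum of $\ell_q$. If $d\le2$, then $p_\theta=q$. If $d\ge3$ and $\theta$ is not regular, then two coordinates are uncorrelated under $q$. If $d=3$, then either $p_\theta=q$, or $\theta$ is not regular and $p_\theta$ is the product of the one-site marginals of $q$.*

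*Proof.* The only possible critical point of $p\mapsto\mathbb E_q\log p$ in the open simplex is $q$. So if $d\le3$ and all weights are nonzero, Lemma 3 gives $p_\theta=q$. Criticality in $a$ matches the one-site marginals, which settles $d=1$.

If $w_l=0$, then $X_l$ and $H$ are independent under $P_\theta$. The critical equations for $a_l$, $c$ and $w_l$ then give

$$\operatorname{Cov}_q\big(X_l,\ \mathbb E_\theta[\hat H\mid X]\big)=0.\tag{9}$$

Every sufficiently close parameter with the same visible law is also a local maximum. It therefore satisfies (9) whenever its $l$th weight is zero.

Suppose at most one weight is nonzero, say $w_l=0$ for $l\ge2$. Then $p_\theta$ is the product of the marginals of $q$. We can move $\lambda_1$ slightly to a nonzero value without changing the law. Now $\mathbb E[\hat H\mid X]$ is a nonconstant affine function of $X_1$, so (9) gives $\operatorname{Cov}_q(X_1,X_2)=0$. For $d=2$ this means $p_\theta=q$.

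Suppose exactly $w_1$ and $w_2$ are nonzero, with $d\ge3$. The likelihood restricted to $w_3=\dots=w_d=0$ splits into a term for $(X_1,X_2)$ and one-site terms. The case $d=2$ gives $p_\theta=q_{12}\otimes q_3\otimes\dots\otimes q_d$. With $y_i=x_i/(1+\mu_ix_i)$ we have $P_\theta(x_i\mid H)=p_\theta(x_i)(1+\lambda_iy_i\hat H)$, and hence

$$\mathbb E_\theta[\hat H\mid x]=\frac{\lambda_1y_1+\lambda_2y_2+\gamma\lambda_1\lambda_2y_1y_2}{1+\lambda_1\lambda_2y_1y_2}.$$

Vary $\gamma$, and vary $(\lambda_1,\lambda_2)$ with their product fixed. The law and the denominator do not change, while the numerators span $y_1,y_2,y_1y_2$. Together with the constants, these ratios therefore span all functions of $(x_1,x_2)$. By (9), $X_3$ is independent of $(X_1,X_2)$ under $q$. In particular $\operatorname{Cov}_q(X_1,X_3)=0$, and $p_\theta=q$ if $d=3$. $\square$

**Lemma 7.** *For almost every $q$, the only possible local-maximum law is $q$ if $d\le3$, and there are at most $B(d,2^d)$ local-maximum laws if $d\ge4$.*

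*Proof.* Almost every $q$ has all covariances nonzero. Lemma 6 then settles $d\le3$, and shows that every local maximum is regular when $d\ge4$.

At a regular $\theta$, the map $q\mapsto\nabla\ell_q(\theta)=\sum_xq(x)\nabla\log p_\theta(x)$ has surjective derivative along the simplex. Otherwise $v\cdot\nabla\log p_\theta(x)$ would be constant in $x$ for some $v\ne0$. Its mean under $p_\theta$ is zero, so it would vanish, contrary to Lemma 3. By the parametric form of Sard's theorem, all regular critical points are nondegenerate for almost every $q$. Theorem 2(iii) bounds their number. $\square$

## 5 Joining the stars at observed vertices

Return to a general tree, and let $q_h$ be the marginal of $q$ on $\partial h$. If some visible spin is constant under $q$, there are no critical points and all the upper bounds are trivial. Assume from now on that this is not the case.

**Lemma 8.** *Taking marginals on the sets $\partial h$ is a bijection from the local-maximum laws for $q$ to the tuples of local-maximum laws for the star data $q_h$. Deficits add under this bijection. A tuple of star maxima lifts to a maximum on $T$ with the same weights and hidden biases, which is nondegenerate if they all are.*

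*Proof.* Write $\beta_h=(c_h,w_h)$. For fixed $\beta$, the likelihood has Hessian $-\operatorname{Cov}_\theta(X)\prec0$ in $a$. It tends to $-\infty$ as $\|a\|\to\infty$, because $\mathbb E_qX$ lies in the open cube. So it has a unique maximizer $\hat a(\beta)$, which is smooth in $\beta$ and is characterized by matching all one-site marginals of $q$. Put $\Lambda(\beta)=\ell_q(\hat a(\beta),\beta)$. Define $\hat a_h(\beta_h)$ and $\Lambda_h(\beta_h)$ in the same way for the isolated star with data $q_h$.

The Markov property on the tree gives

$$p_\theta(x)=\prod_hp_\theta(x_{\partial h})\prod_{v\text{ visible}}p_\theta(x_v)^{1-\deg v}.\tag{10}$$

Summing out the subtree beyond a neighbor $v$ of $h$ produces a positive function of $x_v$, which only shifts the bias at $v$. Thus $p_\theta(x_{\partial h})$ is a star law with the same $\beta_h$. At $a=\hat a(\beta)$ it has the one-site marginals of $q_h$, so its visible biases are $\hat a_h(\beta_h)$. Taking logarithms in (10) and averaging over $q$ yields

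$$\Lambda(\beta)=\sum_h\Lambda_h(\beta_h)+\sum_v(1-\deg v)\,\mathbb E_q\log q(X_v).\tag{11}$$

The last sum does not depend on $\beta$.

A point $(a,\beta)$ is a local maximum exactly when $a=\hat a(\beta)$ and $\beta$ is a local maximum of $\Lambda$. It is nondegenerate exactly when $\nabla^2\Lambda$, the Schur complement of the $a$-block, is negative definite. The same holds for each star. The lemma now follows from (10) and (11). $\square$

*Proof of Theorem 1.* Each map $q\mapsto q_h$ is linear and surjective, so it pulls null sets back to null sets. Part (b) follows from Lemmas 7 and 8. Part (c) follows from Theorem 2(iii) and Lemmas 6 and 8. The upper bound in (d) follows from Lemmas 5, 7 and 8.

For (a), let $k$ be the number of hidden vertices and put

$$q^0(x)=2^{k-1}\prod_hq^{(d_h)}(x_{\partial h}).\tag{12}$$

This law is generated by drawing a visible root uniformly, and then drawing each star conditionally on its parent spin. Since the factors are balanced, $q^0$ is a positive law with star marginals $q^{(d_h)}$.

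Let $q$ be near $q^0$. Each star with $d_h\ge4$ keeps its $2^{b(d_h)}$ nondegenerate maxima with positive weights. If $d_h\le3$, Lemma 3 represents $q_h$ exactly by a parameter with positive weights that depends smoothly on $q_h$. This parameter is a global maximum. For $d_h=3$ it is nondegenerate, since the parametrization is a local diffeomorphism there. Lemma 8 gives the required number of maxima and their nondegeneracy. By (7), their values are distinct on a smaller nonempty open set.

To prove strictness among laws, let $\theta$ be one of these maxima and let $p_{\theta'}$ be close to $p_\theta$. For $d_h\ge4$, Lemma 3 places $\beta'_h$ near $\beta_h$ after a possible label swap. Hence $\Lambda_h(\beta'_h)\le\Lambda_h(\beta_h)$, with equality only if $\beta'_h=\beta_h$. For $d_h\le3$ the inequality holds globally, with equality only if the profiled star law is $q_h$. Therefore

$$\ell_q(\theta')\le\Lambda(\beta')\le\Lambda(\beta)=\ell_q(\theta).$$

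Equality throughout forces $a'=\hat a(\beta')$ and equal star marginals. Then $p_{\theta'}=p_\theta$ by (10). This proves (a), and (a) and (b) give the bounds on $M(T)$.

For the lower bound in (d), replace $q^{(d)}$ in (12) by the law of Lemma 5 whenever $d\ge12$. For $4\le d\le11$, keep two maxima of $q^{(d)}$. Their values differ by at least an absolute constant $\delta>0$ for all nearby data. Each star of degree $d\ge4$ now offers at least $2^{d^2/576}$ choices. At least half of all tuples select the lower maximum in at least half of the stars with $4\le d_h\le11$. By Lemma 8, each such tuple has deficit at least

$$\min\Big(\frac15,\frac{\delta}{22}\Big)\sum_{d_h\ge4}d_h.\qquad\square$$

When the hidden degrees are at most $\Delta$, the construction is uniform in the size of the tree. Choose $N_\Delta$ so that $N_\Delta q^{(d)}$ is integer valued for all $d\le\Delta$. Build a table with $N_\Delta$ rows outward from the root, ordering each star's rows to agree with the balanced column already placed at its parent. By (10) the likelihood depends only on the star marginals, so this sample has the same likelihood function as $q^0$. It need not have full support.

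These maxima also have a uniform barrier. Around each $\beta_h$ with $d_h\ge4$, choose a closed ball on which $\Lambda_h$ is maximal only at the center. Finitely many balls serve all such trees, so $\Lambda_h$ drops by at least some $\eta_\Delta>0$ on each boundary. By (11), a path to higher likelihood must leave the product of the balls, and it has lost at least $\eta_\Delta$ when it first reaches the boundary.

For example, any tree with $k$ hidden vertices, all of degree four, has $2^k$ nondegenerate maxima with distinct laws. Both the sample size and the barrier are independent of $k$.

## 6 Scope, earlier work and checks

The closest earlier result is [1]. Its $2^k$ maxima come from a full-support sample of size $2\cdot16^k$, lie on flat fibers and use zero weights. That paper explicitly makes no claim of a barrier, of robustness to the data, or of local maximality among laws. Theorem 1 and Section 5 supply these properties, and show that robust traps first occur at hidden degree four. The idea of profiling out a shared visible bias is taken from [1, Lemma 3]; Lemma 8 turns it into an exact decomposition. As reported in [1], the preprint [4] proves that local maxima are global when all hidden degrees are at most two, and gives a nonglobal maximum with four inputs. Neither of those facts is claimed as new here.

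Multiple maxima in latent class models are documented by Fienberg, Hersh, Rinaldo and Zhou [5]. Allman et al. [6] describe the singular locus and the boundary strata of the two-class model. Zhang, Poupart and Trimponias [7] find bad optima at which one class is empty. In phylogenetic models, where hidden vertices may be adjacent, Chor, Hendy, Holland and Penny [8] construct multiple optima and continua of optima. Clancy, Lyu and Roch [9] study the two-state landscape near the generating parameter. For two Gaussian components, Améndola, Drton and Sturmfels [10] show that the number of critical points is unbounded as the sample grows. We know of no earlier lower bound for the binary two-class model that is superexponential in $d$.

Several tools are borrowed. The map $\Phi$ is the EM iteration [11], and (4) is the missing-information identity [12]. Taking the data to be powers of a small parameter is the tropical degeneration of Agostini et al. [13]. Bounding critical points by complex algebraic geometry is the method of maximum likelihood degrees [14]. The new ingredients in the lower bound are the stability criterion (2) and the shared counter.

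For a star with $d$ leaves we have shown

$$\tfrac18d^2-O(1)\le\log_2M(T)\le d^2+O(d\log d),$$

and the leading constant is not determined. The data are adversarial. Those attaining the quadratic exponent contain probabilities that are doubly exponentially small in $d$, so the theorem does not describe samples of moderate size. Positivity of the weights is asserted in (a) but not in (d). We do not count optima at infinite parameters, treat graphs with cycles, or prove a lower bound on training time. No step relies on numerical or symbolic computation.

## References

[1] A. Ferudun, *Finite Likelihood Traps on Connected Boltzmann Trees*, unrefereed preprint, 17 October 2026.

[2] P. Zwiernik and J. Q. Smith, *Implicit inequality constraints in a binary tree model*, Electronic Journal of Statistics **5** (2011), 1276–1312; arXiv:0904.1980.

[3] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science **24** (1983), 239–277.

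[4] A. Ferudun, *Critical Points and Local Maxima of Sparse Binary Restricted Boltzmann Machines*, unrefereed preprint, 2026, doi:10.5281/zenodo.23171795.

[5] S. E. Fienberg, P. Hersh, A. Rinaldo and Y. Zhou, *Maximum Likelihood Estimation in Latent Class Models for Contingency Table Data*, arXiv:0709.3535.

[6] E. S. Allman, H. Baños, R. Evans, S. Hoşten, K. Kubjas, D. Lemke, J. A. Rhodes and P. Zwiernik, *Maximum likelihood estimation of the latent class model through model boundary decomposition*, Journal of Algebraic Statistics **10** (2019), 51–84.

[7] G. Zhang, P. Poupart and G. Trimponias, *Comparing EM with GD in Mixture Models of Two Components*, Proceedings of Machine Learning Research **115** (2020), 164–174.

[8] B. Chor, M. D. Hendy, B. R. Holland and D. Penny, *Multiple maxima of likelihood in phylogenetic trees: an analytic approach*, Molecular Biology and Evolution **17** (2000), 1529–1541.

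[9] D. Clancy Jr., H. Lyu and S. Roch, *Likelihood landscape of binary latent model on a tree*, arXiv:2501.17622.

[10] C. Améndola, M. Drton and B. Sturmfels, *Maximum Likelihood Estimates for Gaussian Mixtures Are Transcendental*, arXiv:1508.06958.

[11] A. P. Dempster, N. M. Laird and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, Journal of the Royal Statistical Society B **39** (1977), 1–38.

[12] T. A. Louis, *Finding the observed information matrix when using the EM algorithm*, Journal of the Royal Statistical Society B **44** (1982), 226–233.

[13] D. Agostini, T. Brysiewicz, C. Fevola, L. Kühne, B. Sturmfels and S. Telen, *Likelihood Degenerations*, arXiv:2107.10518.

[14] F. Catanese, S. Hoşten, A. Khetan and B. Sturmfels, *The maximum likelihood degree*, American Journal of Mathematics **128** (2006), 671–697.
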